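\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\M}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Regularity and Terminal Blow-up of Optimal States\\ for Mean-Field Stochastic Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
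\maketitle

\begin{abstract}
\noindent
We study a linear-quadratic control problem for a mean-field stochastic parabolic equation on $\R^d$. The coefficients are random, bounded and measurable, one control acts in both the drift and the noise, and the cost weights are constant. We first prove that the optimal state and the adjoint state are H\"older continuous in space at all times $0<t<T$. This regularity can break down at the terminal time $T$, and we find the critical exponent $m_*>2$. It is given by an explicit martingale constant and depends only on the sum of the two terminal weights. The optimal terminal state always belongs to $L^m(\Omega\times\R^d)$ for $2\le m<m_*$. For $m>m_*$, $d\ge2$ and all small $T$, this fails for some uniformly elliptic random coefficient and some smooth initial value. If the weight on the terminal mean is positive, the terminal state in this example is almost surely outside $L^m(\R^d)$. For the Cauchy problem of Tang and Meng, $3<m_*<4$.
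\end{abstract}

\section{Introduction}

Control problems in which the dynamics and the cost depend on the mean of the state now have a large literature. For the linear-quadratic (LQ) case in finite dimensions, see Yong (2013) for deterministic coefficients, and Xiong and Xu (2024), Shao, Xu and Zhang (2026) and the preprint arXiv:2612.20399 for random ones. For evolution equations with random coefficients and no mean-field term, see L\"u and Zhang (2019) and L\"u and Wang (2022). Tang and Meng (2016) developed the $L^2$ theory of forward and backward mean-field stochastic partial differential equations (SPDEs) and of their control. Their concrete model is the Cauchy problem
\begin{equation}\label{state}
dy=\{\dv(a\nabla y)+b\cdot\nabla y+cy+\eta\E y+u\}dt+\{\rho y+\sigma\E y+u\}dW,\qquad y(0)=y_0,
\end{equation}
with random coefficients that are only bounded and measurable, and with the cost
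\begin{equation}\label{cost}
\E\Big[G_1\|y(T)\|^2+G_2\|\E y(T)\|^2+\int_0^T\big(\|y\|^2+\|\E y\|^2+\|u\|^2\big)dt\Big].
\end{equation}
Here $\|\cdot\|$ is the norm of $L^2(\R^d)$, and they take $G_1=G_2=1$. They show that there is a unique optimal control, and they express it through a fully coupled forward-backward system.

This determines the optimal state only as a square integrable function. It leaves open whether the optimal state is continuous, or even bounded. For a single equation with measurable coefficients, such questions belong to the theory of De Giorgi and Nash. Stochastic versions are due to Hsu, Wang and Wang (2017), Dareiotis and Gerencs\'er (2017) and Agresti, Sauerbrey and Veraar (2025) for forward equations, and to Qiu and Tang (2012) for backward ones. Those results do not apply here. The optimal control contains the martingale integrand $q$ of the adjoint equation, which is only known to be square integrable, and it enters the noise of the state. The terminal condition then feeds the state back into $q$, and this loop is critical for the parabolic scaling. We know of no earlier regularity result for such a system.

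The aim of this paper is to answer the question. Let $a$ be symmetric and uniformly elliptic, let $y_0\in L^2(\R^d)$, and let $G_1,G_2\ge0$ be constants with $G=G_1+G_2>0$. Our first result is that the optimal state and the adjoint state are H\"older continuous in space for $0<t<T$, with finite moments of every order. The second is that the terminal time is governed by the equation
\[
G\,\Lambda_{m_*}=1,
\]
where $\Lambda_m$ is the best constant in a one-sided inequality for martingale transforms. We compute $\Lambda_m$ explicitly. For $2\le m<m_*$ the optimal terminal state lies in $L^m(\Omega\times\R^d)$, whatever the dimension and the ellipticity ratio. The third result is that $m_*$ is sharp. For $m>m_*$, $d\ge2$ and small $T$, we construct a scalar random coefficient $a$ and a smooth $y_0$ for which the conclusion fails. If $G_2>0$, the optimal terminal state is then almost surely outside $L^m$, and so is its mean. The uncontrolled state in this example stays between $0$ and $1$, so the singularity is produced by the optimization itself.

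Several of our tools come from elsewhere. The function used to compute $\Lambda_m$ is that of Burkholder (1984, 1988); the related norm problem for $\{0,1\}$-valued transforms was studied by Choi (1992). The extremal martingales are staircase laminates, as in Astala, Faraco and Sz\'ekelyhidi (2008) and Boros, Sz\'ekelyhidi and Volberg (2013). Writing an operator as a projected martingale transform goes back to Gundy and Varopoulos (1979); see also Ba\~nuelos and M\'endez-Hern\'andez (2003). Our local norms resemble the tent space norms of Auscher, van Neerven and Portal (2014). The blow-up example uses the counter-current heat exchanger, described by Mishchenko and Pshenichka (2017). Singular solutions of deterministic systems are classical, see De Giorgi (1968) and Mooney (2017). In our example, by contrast, the state is scalar and both equations have the same scalar coefficient.

Section 2 fixes the notation, and Section 3 computes $\Lambda_m$. Section 4 gives estimates for forward and backward SPDEs. Section 5 proves the two regularity theorems for the control problem, and Section 6 constructs the blow-up. Section 7 applies the results to the problem of Tang and Meng, and Section 8 concludes.

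\section{Notations}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathscr F_t\}$, and write $\E_t=\E[\,\cdot\,|\mathscr F_t]$. We use the following notation.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and the norm of $H=L^2(\R^d)$, and $B_r=\{|x|<r\}$.
\item $\LL^m=L^m(\Omega\times\R^d)$, with norm $\|\cdot\|_m$.
\item $C^\alpha$ is the space of bounded $\alpha$-H\"older functions on $\R^d$.
\item $\av{\varphi}_r(x)=\big(r^{-d}\int|\varphi(z)|^2e^{-|z-x|/r}dz\big)^{1/2}$. For $m\ge2$ we have $\|\av\varphi_r\|_m\le C\|\varphi\|_m$.
\end{itemize}
Solutions of SPDEs are the usual square integrable solutions in the triple $H^1\subset H\subset H^{-1}$. All data are square integrable, and they are adapted unless we say otherwise.

\begin{ass}\label{ass:a}
The symmetric matrix $a(t,\omega,x)$ is measurable and predictable, and $\kappa I\le 2a\le KI$ for some constants $\kappa,K>0$.
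\end{ass}

Put $\cL=\dv(a\nabla\,\cdot)$, and let $U(t,s)$ be the propagator of $\partial_t-\cL$ for fixed $\omega$. By Nash (1958) and Aronson (1968), $U(t,s)$ has a nonnegative kernel with integral one in each variable, and this kernel satisfies Gaussian upper and H\"older bounds. Hence there are $\alpha_0\in(0,1)$ and $C$, depending only on $d,\kappa,K$, such that for $Q=U(t+r^2,t)$, or its adjoint, and $|z|\le r$,
\begin{equation}\label{nash}
|Q\varphi(x)|\le C\av\varphi_r(x),\qquad |Q\varphi(x+z)-Q\varphi(x)|\le C(|z|/r)^{\alpha_0}\av\varphi_r(x).
\end{equation}
We also use the following representation. Let $-dp=\{\cL p+\dv F+h\}dt-q\,dW$ with $p(t_1)=\xi$. Let $v$ solve $-\partial_tv=\cL v+\dv F+h$, $v(t_1)=\xi$, for each fixed $\omega$. Then
\begin{equation}\label{rep}
p(t)=\E_t v(t).
\end{equation}
To see this, pair both equations with $U(\cdot,t)\varphi$, where $\varphi$ is $\mathscr F_t$-measurable.

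\section{A Sharp Martingale Inequality}

For a real martingale $X=(X_k)_{0\le k\le N}$ and a nonrandom set $\mathcal A\subset\{1,\dots,N\}$, put
\[
\M X=\sum_{k\in\mathcal A}(X_k-X_{k-1}).
\]

\begin{defn}
For $m\ge2$, $\Lambda_m$ is the least constant such that
\begin{equation}\label{Lam}
-\E\big[|X_N|^{m-2}X_N\,\M X\big]\le\Lambda_m\E|X_N|^m
\end{equation}
for all $N$, all $\mathcal A$ and all martingales in $L^m$.
\end{defn}

Burkholder's inequality gives $\|X_N-2\M X\|_{L^m}\le(m-1)\|X_N\|_{L^m}$. Therefore
\begin{equation}\label{burk}
\|\M X\|_{L^m}\le\tfrac m2\|X_N\|_{L^m},\qquad 0\le\Lambda_m\le\tfrac{m-2}2 .
\end{equation}
In \eqref{Lam} it suffices to consider functions on $\mathbb Z_n^N$, with the uniform measure and the coordinate filtration. Indeed, any martingale can be realized in law on a product of unit intervals, and then averaged over a fine grid. In this setting $\M$ is an orthogonal projection.

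For $z\in\R^2$ write $|z|_\infty=\max(|z_1|,|z_2|)$. Burkholder's function is
\[
\cB(z)=mz_1z_2|z|_\infty^{m-2}-(m-2)|z|_\infty^m .
\]

\begin{thm}[{\bf Value of the constant}]\label{thm:Lam}
For $m>2$,
\begin{equation}\label{formula}
\Lambda_m=\min_{\lambda,\tau>0}D(\lambda,\tau),\qquad D(\lambda,\tau)=\sup_{y\in\R}\big\{y-\tau\cB(\lambda y,1+y)\big\}.
\end{equation}
The map $m\mapsto\Lambda_m$ is an increasing homeomorphism from $[2,\infty)$ onto $[0,\infty)$. Moreover,
\begin{equation}\label{bounds}
\Lambda_m\ge\frac{(m-2)^2}{4(m-1)},\qquad \Lambda_3\le\frac29,\qquad \Lambda_4\ge\frac{125}{246}>\frac12 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.} The function $\cB$ is symmetric, even and homogeneous of degree $m$. It is affine in $z_1$ for $|z_1|\le|z_2|$ and concave in $z_1$ on the two remaining half-lines. It is $C^1$ across $z_1=z_2$ and has a strict concave corner across $z_1=-z_2\ne0$. So it is concave in each variable.

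Let $Y_k$ be the partial sums of $-\M X$. At each step only one coordinate of the martingale $(\lambda Y_k,X_k+Y_k)$ moves. Hence $\E\cB(\lambda Y_N,X_N+Y_N)\le\E\cB(0,X_0)\le0$. By homogeneity,
\[
|x|^{m-2}xy\le D(\lambda,\tau)|x|^m+\tau\cB(\lambda y,x+y)\qquad(x,y\in\R).
\]
Taking $(x,y)=(X_N,Y_N)$ gives $\Lambda_m\le D(\lambda,\tau)$.

\emph{Step 2: a family of martingales.} Let $\nu_1,\nu_2$ be finitely supported measures on $[-1,1]$, with total masses $|\nu_i|$, such that
\begin{equation}\label{nu}
\int(1-t)\,d\nu_1=\int(1-t)\,d\nu_2=1,\qquad|\nu_1|+|\nu_2|=m.
\end{equation}
Let $\nu$ be the sum of the images of $\nu_1$ under $t\mapsto(1,t)$ and of $\nu_2$ under $t\mapsto(t,1)$.

We define a planar martingale $Z$ starting at $(1,1)$. From $(r,r)$, the second coordinate moves to $(1+\delta)r$ with probability $(1+\delta|\nu_1|)^{-1}$. Otherwise it moves to $rt$, with probability $\delta\nu_1(\{t\})/(1+\delta|\nu_1|)$, and $Z$ stops. If $Z$ has not stopped, the first coordinate then moves in the same way, with $\nu_2$ in place of $\nu_1$. Both moves have mean zero by \eqref{nu}. We run $n=\lfloor\delta^{-3/2}\rfloor$ such cycles.

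The probability of surviving one cycle is $(1+\delta)^{-m}(1+O(\delta^2))$. So for every continuous $m$-homogeneous $\psi$, we have $(n\delta)^{-1}\E\psi(Z_{2n})\to\int\psi\,d\nu$ as $\delta\to0$. Take $X=Z^2-Z^1/\lambda$, and let $\mathcal A$ be the steps at which the first coordinate moves. Then $-\M X=(Z^1_{2n}-1)/\lambda$. Since $n\delta\to\infty$, we obtain
\begin{equation}\label{lower}
\Lambda_m\int|x|^md\nu\ge\int|x|^{m-2}xy\,d\nu,\qquad\text{where } y=z_1/\lambda,\quad x=z_2-y.
\end{equation}

\emph{Step 3: equality.} Letting $y\to\pm\infty$ shows that $D$ is finite exactly when $\frac{m-2}m<\lambda<\frac m{m-2}$. At the two endpoints, $\cB(\lambda y,1+y)$ behaves like a nonzero multiple of $|y|^m/y$, so $D=\infty$. Also $D$ is lower semicontinuous, and it tends to infinity as $\tau\to0$ or $\tau\to\infty$, uniformly for $\lambda$ in this interval. So $D$ has an interior minimum point $(\lambda,\tau)$. Near it, the supremum may be restricted to a fixed compact set of $y$.

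At the minimum point, no maximizing $y$ lies on the corner $\lambda y=-(1+y)$, because the maximized function has a convex corner there. Write $\tau\cB(\lambda y,1+y)=\cB(\lambda_1y,\lambda_2(1+y))$ and vary $\lambda_1,\lambda_2$. The first order condition for a minimax gives a probability measure $\pi$, carried by at most three maximizers, such that
\[
\int z_1\partial_1\cB\,d\pi=\int z_2\partial_2\cB\,d\pi=0,\qquad z=(\lambda y,1+y).
\]
Euler's identity gives $\int\cB\,d\pi=0$, and therefore $D(\lambda,\tau)=\int y\,d\pi$.

Write each such $z$ as $\pm|z|_\infty(1,t)$ or $\pm|z|_\infty(t,1)$. In $\nu_1$ or $\nu_2$ respectively, give $t$ a mass proportional to $|z|_\infty^m\pi(\{y\})$, with total mass $m$. At the point $(1,t)$,
\[
z_1\partial_1\cB=m[1-(m-1)(1-t)],\qquad z_2\partial_2\cB=m[1-(1-t)].
\]
So the numbers $e_i=\int(1-t)d\nu_i$ satisfy $(m-1)e_1+e_2=e_1+(m-1)e_2=m$. Hence \eqref{nu} holds, and \eqref{lower} reads $\Lambda_m\ge\int y\,d\pi$. This proves \eqref{formula}.

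\emph{Step 4: the remaining claims.} In \eqref{lower}, let $\nu_1=\nu_2$ be the mass $m/2$ at $1-2/m$. The choice $\lambda=m/(m-2)$ gives the first bound in \eqref{bounds}. For $m=4$ and $\lambda=7/5$, the two points $(x,y)$ are $(-3,10)/14$ and $(9,5)/14$. This gives $\Lambda_4\ge3375/6642=125/246$.

For $m=3$ take $\lambda=2$ and $\tau=1/9$. On $[-\frac13,1]$ the function in \eqref{formula} equals $\frac19[2-(1-3y)^2-5y^3]\le\frac29$. Elsewhere it equals $y-\frac49y|y|(3+y)\le0$.

Finally, on the finite spaces above, \eqref{Lam} is equivalent to $\|e^{-t\M}\|_{L^m\to L^m}\le e^{t\Lambda_m}$ for all $t\ge0$. By the Riesz--Thorin theorem, $\Lambda_m$ is a convex function of $1/m$. Together with \eqref{burk} and \eqref{bounds}, this gives continuity, strict monotonicity and the stated range.
\end{proof}

\section{Forward and Backward Stochastic Partial Differential Equations}

Assumption \ref{ass:a} is in force. Fix $m\ge2$ and an interval $I=[t_0,t_1]$ of length $\ell^2$. The constants in this section do not depend on $I$.

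\subsection{Local Estimates}

For a random field $\varphi$ and $\beta\in\R$, put
\[
[\varphi]_\beta=\sup\ (r/\ell)^{-\beta}\Big\|\Big(\int_{I'}\av{\varphi(s)}_r^2ds\Big)^{1/2}\Big\|_m ,
\]
where the supremum is over $0<r\le\ell$ and intervals $I'\subset I$ with $|I'|\le r^2$. This norm increases with $\beta$. Jensen's and Minkowski's inequalities give $[\E\varphi]_\beta\le[\varphi]_\beta$ and $[\varphi]_1\le C\ell\sup_t\|\varphi(t)\|_m$. By Young's inequality, $[\varphi]_{-d/2}$ is finite if $\varphi\in L^m(\Omega;L^2(I\times\R^d))$. For $m=2$, $[\varphi]_0$ is a multiple of the $L^2$ norm. For free terms $(f,g,F,h)$, some of which may be absent, we write
\[
\cN_\beta=[F]_\beta+[g]_\beta+\ell[f]_{\beta-1}+\ell[h]_{\beta-1}.
\]

\begin{lem}\label{lem:fwd}
Let $dv=\{\cL v+\dv F+f\}dt+g\,dW$ on $I$, with $v(t_0)=0$.
\begin{enumerate}
\item[(i)] If $\beta<0$, then $\|\av{v(t)}_r\|_m\le C\cN_\beta(r/\ell)^\beta$ for $r\le\ell$, and $[\nabla v]_\beta\le C\cN_\beta$.
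\item[(ii)] If $0<\beta<\alpha_0$, then $\sup_t\|v(t)\|_m+[\nabla v]_\beta\le C\cN_\beta$. If $\cN_\beta$ is finite for every $m$, then $v\in L^m(\Omega;C(I;C^\alpha))$ for every $m$ and every $\alpha\in(0,\beta)$.
\end{enumerate}
When $g=0$, the coefficient and the free terms need not be adapted.
\end{lem}

\begin{proof}
Let $I'=[t,t']$ with $|I'|\le r^2$. Fix $x$, and let $\varkappa$ be an $\mathscr F_t$-measurable random variable. Apply It\^o's formula to $\av{v-\varkappa}_r^2(x)$. The gradient of the weight is at most $1/r$ times the weight. So the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give, at the point $x$,
\begin{equation}\label{energy}
\begin{split}
&\Big\|\sup_{I'}\av{v-\varkappa}_r+\Big(\int_{I'}\av{\nabla v}_r^2ds\Big)^{1/2}\Big\|_{L^m(\Omega)}\\
&\qquad\le C\Big\|\av{v(t)-\varkappa}_r+\Big(\int_{I'}\big(\av F_r^2+\av g_r^2+r^2\av f_r^2\big)ds\Big)^{1/2}\Big\|_{L^m(\Omega)}.
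\end{split}
\end{equation}
If $g=0$, this holds for each fixed $\omega$.

Now fix $t$, and put $r_k=2^{-k}\sqrt{t-t_0}$ and $s_k=t-r_k^2$. Let $v_k$ solve the same equation on $[s_k,t]$ with $v_k(s_k)=0$. Then
\[
v(t)=\sum_{k<n}\psi_k+v_n(t),\qquad\psi_k=U(t,s_{k+1})v_k(s_{k+1}).
\]
By \eqref{energy} and \eqref{nash},
\[
\|\psi_k\|_m\le C\cN_\beta(r_k/\ell)^\beta,\qquad
\|\psi_k(\cdot+z)-\psi_k\|_m\le C\cN_\beta(r_k/\ell)^\beta\min(1,|z|/r_k)^{\alpha_0}.
\]

For (i), let $n$ be the first index with $r_n\le r$. Sum the first bound over $k<n$, and estimate $\av{v_n(t)}_r$ by \eqref{energy}. The gradient bound then follows from \eqref{energy} with $\varkappa=0$.

For (ii), note that $v_n(t)\to0$ in $\LL^2$. Summation gives $\|v(t)\|_m\le C\cN_\beta$ and
\begin{equation}\label{incr}
\|v(t,\cdot+z)-v(t)\|_m\le C\cN_\beta(|z|/\ell)^\beta .
\end{equation}
Hence the function $x\mapsto\av{v(t)-v(t,x)}_r(x)$ has $\LL^m$ norm at most $C\cN_\beta(r/\ell)^\beta$. Now \eqref{energy} with $\varkappa=v(t,x)$ gives the gradient bound. With $r^2=t'-t$ it also gives $\|v(t')-v(t)\|_m\le C\cN_\beta(r/\ell)^\beta$. Interpolating with \eqref{incr}, we find that for $0<\beta'<\beta$ the map $t\mapsto v(t)\in L^m(\Omega;W^{\beta',m})$ is H\"older continuous with exponent $(\beta-\beta')/4$. For large $m$, Sobolev's embedding and Kolmogorov's criterion give the last claim.
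\end{proof}

Next we consider the system
\begin{equation}\label{tri}
\left\{\begin{aligned}
dy&=\{\cL y+f\}dt+(g-q)dW, & y(t_0)&=0,\\
-dp&=\{\cL p+\dv F+h\}dt-q\,dW,\quad & p(t_1)&=\xi .
\end{aligned}\right.
\end{equation}
The process $q$ cancels in the equation for the sum:
\begin{equation}\label{sum}
d(y+p)=\{\cL(y+p)-\dv(2a\nabla p+F)+f-h\}dt+g\,dW.
\end{equation}
We measure a triple $(y,p,q)$ by
\[
\cX_\beta=\ell^{-1}[y]_{\beta+1}+\ell^{-1}[p]_{\beta+1}+[\nabla y]_\beta+[q]_\beta .
\]

\begin{lem}\label{lem:tri}
Let $(y,p,q)$ solve \eqref{tri}.
\begin{enumerate}
\item[(i)] If $\beta<0$, then $\cX_\beta\le C(\cN_\beta+\|\xi\|_m)$.
\item[(ii)] If $0<\beta<\alpha_0$ and $\xi=0$, then $\|y(t_1)\|_m\le C\cN_\beta$. If also $p(t_0)=0$ and $\cN_\beta$ is finite for every $m$, then $y,p\in L^m(\Omega;C(I;C^\alpha))$ for every $m$ and every $\alpha\in(0,\beta)$.
\end{enumerate}
\end{lem}

\begin{proof}
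Let $v$ be as in \eqref{rep}. Lemma \ref{lem:fwd}, with time reversed, applies to $v-U(t_1,\cdot)^*\xi$. Recall that $U$ and $U^*$ are contractions on $L^m(\R^d)$.

(i) We obtain $\|\av{p(t)}_r\|_m\le C(\cN_\beta+\|\xi\|_m)(r/\ell)^\beta$, which bounds $[p]_{\beta+1}$. On $I'=[t,t']$ with $|I'|\le r^2$, the backward counterpart of \eqref{energy} is
\[
\Big\|\Big(\int_{I'}\av q_r^2ds\Big)^{1/2}\Big\|_{L^m(\Omega)}\le C\Big\|\av{p(t')}_r+\Big(\int_{I'}\big(\av F_r^2+r^2\av h_r^2\big)ds\Big)^{1/2}\Big\|_{L^m(\Omega)}.
\]
Indeed, $\sup_{I'}\av p_r$ is bounded in this way by \eqref{rep} on $I'$, \eqref{energy} and Doob's inequality. It\^o's formula for $\av p_r^2$ and the BDG inequality then give the bound for $q$. This controls $[q]_\beta$. Lemma \ref{lem:fwd}(i), with noise coefficient $g-q$, controls $y$ and $\nabla y$.

(ii) Now $\sup_t\|p(t)\|_m+[\nabla v]_\beta\le C\cN_\beta$, and $\av{\nabla p(s)}_r^2\le\E_s\av{\nabla v(s)}_r^2$. The dual form of Doob's inequality states that $\|\int\E_s\psi_s\,ds\|_{L^{m/2}}\le\frac m2\|\int\psi_s\,ds\|_{L^{m/2}}$ for $\psi\ge0$. So $[\nabla p]_\beta\le C\cN_\beta$. By \eqref{sum}, Lemma \ref{lem:fwd}(ii) applies to $y+p-U(\cdot,t_0)p(t_0)$. This gives the bound for $y(t_1)$, and the regularity of $y+p$ when $p(t_0)=0$.

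Finally, for $\alpha<\alpha'<\beta$ we have $\|p(t)\|_{C^{\alpha'}}\le\E_t\sup_s\|v(s)\|_{C^{\alpha'}}$. Doob's inequality, the continuity of $p$ in $H$ and interpolation give the regularity of $p$.
\end{proof}

\subsection{The Gramian in $\LL^m$}

Let $(y,p,q)$ solve \eqref{tri} with zero free terms, and define $\cG\xi=-y(t_1)$. If $q'$ corresponds to the terminal value $\xi'$, It\^o's formula gives
\[
\E(\cG\xi,\xi')=\E\int_I(q,q')\,dt .
\]
So $\cG$ is a nonnegative self-adjoint contraction on the $\mathscr F_{t_1}$-measurable elements of $\LL^2$.

\begin{thm}[{\bf Gramian inequality}]\label{thm:gram}
For $\xi\in\LL^2\cap\LL^m$,
\[
\|\cG\xi\|_m\le\tfrac m2\|\xi\|_m,\qquad-\E\int_{\R^d}|\xi|^{m-2}\xi\,\cG\xi\,dx\le\Lambda_m\|\xi\|_m^m .
\]
\end{thm}

\begin{proof}
Take a partition $(s_k)_{0\le k\le n}$ of $I$, and put $p_k=p(s_k)$. On $[s_k,s_{k+1})$ let $v(s)=U(s_{k+1},s)^*p_{k+1}$, and put $\tilde p_k=v(s_k)$. By \eqref{rep}, $p(s)=\E_sv(s)$. Write $\tilde p_k-p_k=\int_{s_k}^{s_{k+1}}\tilde q\,dW$.

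We claim that $\tilde q\to q$ in $L^2(\Omega\times I;H)$ as the mesh tends to zero. The two energy identities and Jensen's inequality give
\[
\begin{split}
\E\int_I\|\tilde q\|^2dt&=\|\xi\|_2^2-\|p_0\|_2^2-2\E\int_I(a\nabla v,\nabla v)dt\\
&\le\|\xi\|_2^2-\|p_0\|_2^2-2\E\int_I(a\nabla p,\nabla p)dt=\E\int_I\|q\|^2dt.
\end{split}
\]
In particular, $\nabla v$ stays bounded in $L^2$. Moreover $\int_{s_k}^{s_{k+1}}(\tilde q-q)dW=\int_{s_k}^{s_{k+1}}\cL(v-p)ds$, so $\tilde q\to q$ in $L^2(\Omega\times I;H^{-1})$. Together with the bound on the norms, this proves the claim.

Given $\omega$, let $(x_k)$ be the Markov chain whose transition kernels are those of $U(s_{k+1},s_k)$, with $x_0$ distributed by Lebesgue measure. Each $x_k$ is then distributed by Lebesgue measure. Reveal alternately $\mathscr F_{s_{k+1}}$ and $x_{k+1}$. For almost every $x_0$, the sequence
\[
p_0(x_0),\ \tilde p_0(x_0),\ p_1(x_1),\ \tilde p_1(x_1),\ \dots,\ p_n(x_n)=\xi(x_n)
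\]
is a martingale $X$. Let $\M$ retain its odd steps. Martingale differences are orthogonal, so for any $\xi'\in\LL^2$,
\[
\int\E\big[\M X\,\xi'(x_n)\big]dx_0=\sum_k\E(\tilde p_k-p_k,\tilde p_k'-p_k')\longrightarrow\E(\cG\xi,\xi').
\]
The first inequality follows from \eqref{burk} by duality. For bounded $\xi$, the second follows from \eqref{Lam} with $\xi'=|\xi|^{m-2}\xi$. It extends to all $\xi$ by density.
\end{proof}

For constants $G_1,G_2\ge0$ with $G=G_1+G_2$, put $\Phi\zeta=G_1\zeta+G_2\E\zeta$.

\begin{cor}\label{cor:inv}
The operator $I+\cG\Phi$ is invertible on $\LL^2$, and its inverse has norm at most $1+G$. If $G\Lambda_m<1$, the inverse maps $\LL^2\cap\LL^m$ to itself, with an $\LL^m$ bound depending only on $m$ and $G$.
\end{cor}

\begin{proof}
We may assume $G>0$. Let $\zeta+s\,\cG\Phi\zeta=e$ with $s\in[0,1]$, and put $\xi=\Phi\zeta$. Then $G\zeta=\xi+G_2(\zeta-\E\zeta)$. For fixed $x$, $|\xi|^{m-2}\xi$ is a nondecreasing function of $\zeta$, so its covariance with $\zeta$ is nonnegative. Pairing the equation with $|\xi|^{m-2}\xi$ therefore gives
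\[
(G^{-1}-\Lambda_m)\|\xi\|_m\le\|e\|_m,\qquad\|\zeta\|_m\le\|e\|_m+\tfrac m2\|\xi\|_m .
\]
This includes $m=2$, where $\Lambda_2=0$. Now apply the method of continuity in $s$, on $\LL^2$ and on $\LL^2\cap\LL^m$.
\end{proof}

\section{Optimal Control of the Mean-Field Stochastic Partial Differential Equation}

\subsection{Formulation of the Problem}

\begin{ass}\label{ass:b}
Assumption \ref{ass:a} holds. The coefficients $b,c,\eta,\rho,\sigma$ are bounded, measurable and predictable. The initial value $y_0\in H$ is nonrandom. The constants $G_1,G_2\ge0$ satisfy $G=G_1+G_2>0$.
\end{ass}

We minimize \eqref{cost}, subject to \eqref{state}, over all predictable $u\in L^2(\Omega\times(0,T);H)$. By Tang and Meng (2016, Section 6.1), there is a unique optimal control. From now on $y$ is the optimal state, and $(p,q)$ is one half of their adjoint pair. The optimal control is $u=-(p+q)$. The triple $(y,p,q)$ solves the two equations in \eqref{tri} on $[0,T]$, with $y(0)=y_0$, $p(T)=\Phi y(T)$ and
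\begin{equation}\label{low}
\begin{aligned}
f&=b\cdot\nabla y+cy+\eta\E y-p-q,&\qquad g&=\rho y+\sigma\E y-p,\\
h&=cp+\E[\eta p]+\rho q+\E[\sigma q]+y+\E y,& F&=-bp .
\end{aligned}
\end{equation}
Let $\mathcal Q$ be the linear map $(y,p,q)\mapsto(f,g,F,h)$. On any interval $I\subset[0,T]$, and for any triple $Z$,
\begin{equation}\label{gain}
\cN_{\beta+1}(\mathcal QZ)\le C\ell\,\cX_\beta(Z).
\end{equation}

\begin{defn}
The critical exponent $m_*>2$ is the unique solution of $G\Lambda_{m_*}=1$.
\end{defn}

\subsection{Regularity before the Terminal Time}

The adjoint equation does not smooth in $\omega$, so we first need higher moments.

\begin{lem}\label{lem:mom}
Under Assumption \ref{ass:b}, for every $T'<T$ the random variable
\[
\sup_{t\le T'}\big(\|y(t)\|^2+\|p(t)\|^2\big)+\int_0^{T'}\big(\|\nabla y\|^2+\|\nabla p\|^2+\|q\|^2\big)dt
\]
has finite moments of every order.
\end{lem}

\begin{proof}
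We regard the expectations in \eqref{low} and in $\Phi y(T)$ as given nonrandom data, and we let constants depend on their norms. Put
\[
\mathcal E_t=1+\E_t\Big[\sup_{[t,T]}(\|y\|^2+\|p\|^2)+\int_t^T\|q\|^2ds\Big].
\]
The forward and backward energy estimates give $\mathcal E_t\le C(1+\|y(t)\|^2+\E_t\int_t^T\|u\|^2ds)$. It\^o's formula for $(y,p)$ gives
\[
(y(t),p(t))\ge\E_t\int_t^T\|u\|^2ds-C\mathcal E_t^{1/2}.
\]
Since $\|p(t)\|\le\mathcal E_t^{1/2}$, it follows that
\begin{equation}\label{cond}
\mathcal E_t^{1/2}\le C(1+\|y(t)\|),\qquad(y(t),p(t))\ge-C(1+\|y(t)\|).
\end{equation}

Let $t\le T'$ and $r^2\le\min(1,T-T')$. By \eqref{rep} and the energy estimate, $p(t)$ differs from $\E_t[U(t+r^2,t)^*p(t+r^2)]$ by at most $Cr\mathcal E_t^{1/2}$ in $H$. Let $p^r$ be the mollification of $p$ at the scale $r^2$. By \eqref{nash}, $\|p-p^r\|\le Cr^{\alpha_0}(1+\|y\|)$. Insert this and \eqref{cond} into the identity
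\[
\|p\|^2=(p-p^r,y+p)+(p^r,y+p)-(y,p).
\]
For every $\delta>0$ we obtain
\begin{equation}\label{small}
\|p(t)\|\le\delta\|y(t)\|+C_\delta\big(1+\|y(t)+p(t)\|_{H^{-1}}\big).
\end{equation}
By continuity this holds for all $t\le T'$ at once, almost surely.

Let $[t_0,t_0+\tau]\subset[0,T']$, and suppose that $n_0=1+\|y(t_0)\|_{L^m(\Omega;H)}$ is finite. Stop when $\|y\|+\int_{t_0}^t(\|\nabla y\|^2+\|\nabla p\|^2+\|q\|^2)ds$ exceeds a given level. On the stopped interval, let $\mathsf Y$ and $\mathsf P$ be the $L^m(\Omega)$ norms of
\[
\sup\|y\|+\Big(\int\|\nabla y\|^2\Big)^{1/2}\qquad\text{and}\qquad\sup\|p\|+\Big(\int\|\nabla p\|^2+\|q\|^2\Big)^{1/2}.
\]
Both are finite. It\^o's formula for $\|y\|^2$ and $\|p\|^2$, equation \eqref{sum} and the BDG inequality give
\[
\mathsf Y\le C(n_0+\mathsf P),\qquad\mathsf P\le C\big(1+\big\|\sup\|p\|\big\|_{L^m(\Omega)}+\sqrt\tau\,\mathsf Y\big),
\]
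\[
\big\|\sup\|y+p\|_{H^{-1}}\big\|_{L^m(\Omega)}\le C\big(n_0+\sqrt\tau(\mathsf Y+\mathsf P)\big).
\]
With \eqref{small} we get $\mathsf Y+\mathsf P\le C_\delta n_0+(C\delta+C_\delta\sqrt\tau)(\mathsf Y+\mathsf P)$. Choose $\delta$, and then $\tau$, so that the last bracket multiplying $\mathsf Y+\mathsf P$ is at most $1/2$. We can then remove the stopping. Starting from $t_0=0$, finitely many such steps cover $[0,T']$.
\end{proof}

\begin{thm}[{\bf H\"older continuity of the optimal state and the adjoint state}]\label{thm:holder}
Let Assumption \ref{ass:b} hold, and let $\alpha_0$ be the exponent in \eqref{nash}. For every compact interval $I\subset(0,T)$, every $\alpha\in(0,\alpha_0)$ and every $m<\infty$,
\[
y,\ p\in L^m\big(\Omega;C(I;C^\alpha)\big).
\]
\end{thm}

\begin{proof}
Put $Z=(y,p,q)$. By Lemma \ref{lem:mom}, $\cX_\beta(Z)$ is finite for $\beta=-1-d/2$, for every $m$, on every compact subinterval of $(0,T)$. Suppose this holds for some $\beta$. Let $\chi(t)$ be a smooth function supported in the interior of such a subinterval. Then $\chi Z$ solves \eqref{tri}, with $\chi p=0$ at both ends, and with the free terms
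\begin{equation}\label{cut}
\mathcal Q(\chi Z)+(\chi'y,0,0,-\chi'p).
\end{equation}
By \eqref{gain}, these have finite norm $\cN_{\beta+1}$. Lemma \ref{lem:tri}(i) shows that $\cX_{\beta'}(Z)$ is locally finite for every negative $\beta'\le\beta+1$. After finitely many steps this holds for all $\beta'<0$. Then \eqref{cut} has finite norm $\cN_\beta$ for all $\beta<1$, and Lemma \ref{lem:tri}(ii) applies.
\end{proof}

\subsection{Integrability at the Terminal Time}

\begin{thm}[{\bf Terminal integrability}]\label{thm:term}
Let Assumption \ref{ass:b} hold. Then $y(T)\in L^m(\Omega\times\R^d)$ for $2\le m<m_*$.
\end{thm}

\begin{proof}
Fix $\beta\in(0,\alpha_0)$ and $I=[T-\ell^2,T]$, with $\ell$ small. For given free terms $\mathbf s=(f,g,F,h)$, consider \eqref{tri} with the coupling $\xi=\Phi y(T)$. Let $y^1$ be the first component of the solution of \eqref{tri} with $\xi=0$. The coupling is equivalent to $(I+\cG\Phi)y(T)=y^1(T)$. By Corollary \ref{cor:inv} there is a unique solution, which we denote by $\mathcal R\mathbf s$. By the same corollary and both parts of Lemma \ref{lem:tri},
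\begin{equation}\label{R}
\|y(T)\|_m+\cX_{\beta-1}(\mathcal R\mathbf s)\le C\cN_\beta(\mathbf s).
\end{equation}
The same estimate holds with $2$ in place of $m$. By \eqref{gain} we can choose $\ell$ so that $\mathcal R\mathcal Q$ has norm at most $1/2$ in $\cX_{\beta-1}$, for both exponents.

Now let $Z$ be the optimal triple. Let $\chi$ be smooth, equal to $0$ near $T-\ell^2$ and to $1$ near $T$. Put $\mathbf s_0=(\chi'y,0,0,-\chi'p)$. Then $\chi Z=\mathcal R\mathcal Q(\chi Z)+\mathcal R\mathbf s_0$. For the exponent $2$, $\cX_{\beta-1}(\chi Z)$ is finite, so
\[
\chi Z=\sum_{n\ge0}(\mathcal R\mathcal Q)^n\mathcal R\mathbf s_0.
\]
The proof of Theorem \ref{thm:holder} shows that $\cN_\beta(\mathbf s_0)$ is finite for the exponent $m$. So the series also converges for that exponent. Applying \eqref{R} to $\mathbf s=\mathcal Q(\chi Z)+\mathbf s_0$ gives $y(T)\in\LL^m$.
\end{proof}

\section{Blow-up at the Terminal Time}

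\begin{thm}[{\bf Blow-up of the optimal state}]\label{thm:blow}
Let $d\ge2$, $G_1,G_2\ge0$, $G>0$ and $m>m_*$. Let $b=c=\eta=\rho=\sigma=0$. There are $T_0>0$ and $y_0\in C_c^\infty(\R^d)$, with $0\le y_0\le1$, such that the following holds for every $T\le T_0$. There is a predictable scalar coefficient $a$, taking only three positive values, for which the optimal state satisfies
\[
\E\|y(T)\|_{L^m(B_1)}^2=\infty .
\]
If $G_2>0$, then moreover $\E y(T)\notin L^m(B_1)$, and $y(T)\notin L^m(B_1)$ almost surely.
\end{thm}

The coefficient consists of infinitely many rescaled copies of one stage. During a stage, the optimal control turns a bump into a much taller bump on a small set. A copy of that bump is the input of the next stage.

Decreasing $m$ only strengthens the theorem. So when $G_2>0$ we may assume $G_1\Lambda_m<1<G\Lambda_m$. In this section $C$ depends only on $d$ and $G$.

\subsection{Averaging and Swapping by Diffusion}

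For a measurable set $E\subset B_1$ of positive measure, let $\Pi_E$ replace a function on $E$ by its mean over $E$, and leave it unchanged elsewhere. A \emph{mixer} with parameter $\eps$ is a nonrandom scalar coefficient on a time interval divided into finitely many parts. On each part it equals $1/\eps$ on a connected Lipschitz domain $D\subset B_1$, and it equals $\eps$ elsewhere.

\begin{lem}\label{lem:mix}
Let $\Theta_0$ and $\mathcal V$ be as in one of the following cases.
\begin{enumerate}
\item[(i)] $\Theta_0$ is a finite product of operators $\Pi_E$, and $\mathcal V\subset H$ is finite-dimensional.
\item[(ii)] $\mathcal V$ is spanned by the indicators of finitely many disjoint cells in $B_1$, and $\Theta_0$ permutes the cells, sending each to a cell of equal measure.
\end{enumerate}
On any time interval, and for any tolerance, the domains of a mixer can be chosen so that for all small $\eps$ its propagator $\Theta$ and the adjoint $\Theta^*$ agree on $\mathcal V$ with $\Theta_0$ and $\Theta_0^*$, up to this tolerance.
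\end{lem}

\begin{proof}
(i) Consider one domain $D$. If $\varphi\in C_c^\infty$ is constant on $D$, the spectral theorem gives $\|e^{t\cL}\varphi-\varphi\|^2\le t\eps\|\nabla\varphi\|^2$. Such functions are dense in the range of $\Pi_D$. For any $\varphi\in H$ we have $\|\nabla e^{t\cL}\varphi\|_{L^2(D)}^2\le\eps\|\varphi\|^2/t$. By Poincar\'e's inequality, $(I-\Pi_D)e^{t\cL}\to0$ in norm as $\eps\to0$, and so does its adjoint. Hence $e^{t\cL}\to\Pi_D$ strongly for each $t>0$.

Since $d\ge2$, any set $E$ is a limit in measure of such domains $D$: take finitely many cubes and join them by thin tubes. Then $\Pi_D\to\Pi_E$ strongly. All these operators are self-adjoint contractions, so finite products and their adjoints converge too.

(ii) It suffices to treat the swap of two cells $E$ and $E'$. Split each of them into $n$ parts of equal measure. Let $\Theta_n$ apply the operators $\Pi_{E_i\cup E_j'}$ in the lexicographic order of $(i,j)$.

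A particle that takes part in the averaging $(i,j)$ goes to $E_i$ or to $E_j'$ with equal probability. Its next averaging is then $(i,j+1)$ or $(i+1,j)$. So a particle starting in $E_i$ ends in $E$ only if a fair coin shows $n$ heads before $n-i+1$ tails. By the law of large numbers, $\int_E\Theta_n1_E\to0$. Since $\Theta_n$ preserves mass and $0\le\Theta_n1_E\le1$, we get $\Theta_n1_E\to1_{E'}$ in $H$. It follows that $\Theta_n1_{E'}\to1_E$. The same limits hold for $\Theta_n^*$, because it is a contraction. Now apply (i) to $\Theta_n$.
\end{proof}

\subsection{A Finite Amplifier}

Since $G\Lambda_m>1$, there are a function $X$ on some $\mathbb Z_n^N$ and a set $\mathcal A$ such that
\[
\psi(\mu)=\E\big[|X|^{\mu-2}X(X+G\M X)\big]
\]
is negative at $\mu=m$. After a small perturbation, $X$ takes its values in $\{\pm\varrho^i:i\in\mathbb Z\}$ for some $\varrho>1$. As $\psi(2)>0$, we can fix $\mu\in(2,m)$ with $\psi(\mu)=0$.

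For a large integer $n'$, choose disjoint cells in $B_1\setminus B_{1/2}$ indexed by pairs $(\lambda,e)$, where $\lambda\in\{\pm\varrho^i:0\le i\le n'\}$ and $e\in\mathbb Z_n^N$. The cell $(\lambda,e)$ has measure $c_0|\lambda|^{-\mu}$, with $c_0$ small and independent of $n'$. Put $\tilde X=\lambda X(e)$ on this cell. For each value $v$ of $\tilde X$ with $|v|<\max|X|$, add a \emph{spare} cell $\Xi_v$ of measure $c_0$, on which $\tilde X=v$.

On functions that are constant on each cell and vanish elsewhere, let $\M$ act in the variable $e$, with $\M=0$ on the spare cells. Let $\Pi$ average over the level sets of $\tilde X$. For a spare cell $\Xi$, a level set $R$ and $\gamma\ge0$, put
\[
\phi=1_\Xi,\qquad Y^\gamma=(I+\gamma\Pi\M\Pi)^{-1}\Pi\phi,\qquad A=Y^G|_R,\qquad A'=Y^{G_1}|_R .
\]
Here $Y^\gamma$ lies in the range of $\Pi$, so $A$ and $A'$ are numbers. Also $\|Y^\gamma\|\le\|\phi\|$.

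\begin{lem}\label{lem:fin}
For every $\vartheta\in(0,1)$ we can choose $n'$, $\Xi$ and $R$ so that the number $L=(\vartheta^2|R|)^{-1/d}$ satisfies
\[
L\ge4,\qquad|A|\ge\max(2L^{d/m},1/\vartheta),\qquad\text{and}\qquad|A'|\le\vartheta|A|\ \text{ if }G_2>0 .
\]
\end{lem}

\begin{proof}
Consider a level $v$ with $\max|X|\le|v|\le\varrho^{n'}\min|X|$. For each $e$ it contains exactly one cell, the one with $\lambda=v/X(e)$. The integral of $\tilde X+G\M\tilde X$ over this level set is a multiple of $v|v|^{-\mu}\psi(\mu)=0$. Therefore
\[
(I+G\Pi\M\Pi)\tilde X=\sum_vc_v\,\Pi1_{\Xi_v}+e_{n'} .
\]
The finitely many numbers $c_v$ do not depend on $n'$ once it is large. The remainder $e_{n'}$ comes from the levels above $\varrho^{n'}\min|X|$, and $\|e_{n'}\|^2=O(\varrho^{(2-\mu)n'})$ tends to zero.

Take $R=\{\tilde X=\varrho^j\}$, with $j$ large and then $n'$ large. Its measure is a fixed multiple of $\varrho^{-j\mu}$. Apply the contraction $(I+G\Pi\M\Pi)^{-1}$ to the last identity, and evaluate on $R$. For one of the spare cells we obtain $|A|\ge c_1|R|^{-1/\mu}$, with $c_1>0$ independent of $j$.

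If $G_2>0$, pair the equation for $Y^{G_1}$ with $|Y^{G_1}|^{m-2}Y^{G_1}$ and use \eqref{Lam}. This gives $(1-G_1\Lambda_m)\|Y^{G_1}\|_{L^m}\le\|\phi\|_{L^m}$, so $|A'|=O(|R|^{-1/m})$. Since $\mu<m$, all the claims hold for large $j$.
\end{proof}

We now realize this model by the equations
\begin{equation}\label{model}
dy=\cL y\,dt-q\,dW,\qquad-dp=\cL p\,dt-q\,dW .
\end{equation}
For every coefficient and all $s<t$ they satisfy
\begin{equation}\label{stab}
\|p(s)\|_2^2+\E\int_s^t\|q\|^2\le\|p(t)\|_2^2,\qquad\|y(t)\|_2^2\le\|y(s)\|_2^2+\E\int_s^t\|q\|^2 .
\end{equation}
The \emph{amplifier} is the following coefficient on $[0,\frac12]$. It has steps $k=1,\dots,N$ and one final step.
\begin{itemize}
\item If $k\notin\mathcal A$, use a mixer for averaging over the coordinate $e_k$.
\item If $k\in\mathcal A$, first wait for some time with $a=\eps$. From the increment of $W$ during this time, form a uniform random element $\omega_k$ of $\mathbb Z_n$. Then use a mixer for the permutation $\Sigma_k$ of cells that shifts $e_k$ by $\omega_k$.
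\item In the final step, use a mixer for $\Pi$.
\end{itemize}

\begin{lem}\label{lem:amp}
Let $\xi$ be a nonrandom function in the range of $\Pi$. Solve \eqref{model} with $y(0)=\phi$ and $p(\frac12)=\xi$. If the mixers are accurate enough and $\eps$ is small enough, then $y(\frac12)$ is as close as we wish in $\LL^2$ to $\Pi(\phi-\M\xi)$.
\end{lem}

\begin{proof}
Suppose that the value of $p$ at the end of a mixing period is known at its start. Then $q=0$ in this period, $p$ is carried backward by $\Theta^*$, and $y$ is carried forward by $\Theta$.

In a waiting period $[s,t]$, write $p(t)=\E_sp(t)+\int_s^tk\,dW$. Then $q(s')=e^{\eps(t-s')\Delta}k(s')$. As $\eps\to0$ with $p(t)$ and $y(s)$ fixed, $p(s)\to\E_sp(t)$ and $y(t)-y(s)\to-(p(t)-\E_sp(t))$.

By \eqref{stab}, the errors of the finitely many periods at most add up. So we may compute with the limiting operations. Let $\xi_k$ be the average of $\xi$ over $e_{k+1},\dots,e_N$, with $\xi_k=\xi$ on the spare cells. Going backward, $p=\xi_k$ at the end of step $k$. Indeed, for $k\in\mathcal A$ we have $p=\Sigma_k^{-1}\xi_k$ just before the permutation, and this has expectation $\xi_{k-1}$. For $k\notin\mathcal A$ the averaging turns $\xi_k$ into $\xi_{k-1}$.

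Going forward, $y$ does not depend on $e_k,\dots,e_N$ at the start of step $k$. If $k\notin\mathcal A$, it is therefore unchanged. If $k\in\mathcal A$, the waiting period adds $-(\Sigma_k^{-1}\xi_k-\xi_{k-1})$, and the permutation turns this increment into $-(\xi_k-\xi_{k-1})$. After $N$ steps, $y=\phi-\M\xi$. The final step applies $\Pi$.
\end{proof}

\subsection{One Stage}

Put $w(x)=e^{-(|x|-1)_+}$ and $\|\varphi\|_w^2=\int\varphi^2w\,dx$. Let $\|\cdot\|_{2,w}$ be the corresponding mean square norm of random functions. From now on $\Phi'$ is either $\Phi$ or multiplication by $G_1$.

\begin{lem}\label{lem:w}
There is $\delta_0=\delta_0(G)>0$ with the following property. Let $a$ be scalar, with $a\le\delta_0$ outside $B_1$. Let $(y,p,q)$ solve the equations in \eqref{tri} on $[0,1]$, with $F=0$, $y(0)=v$ and $p(1)=\Phi'y(1)$. Then
\[
\sup_t\big(\|y\|_{2,w}^2+\|p\|_{2,w}^2\big)+\int_0^1\|q\|_{2,w}^2dt\le C\mathcal D,\qquad\mathcal D=\|v\|_{2,w}^2+\int_0^1\|(f,g,h)\|_{2,w}^2dt .
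\]
\end{lem}

\begin{proof}
Let $\mathcal E$ be the left side plus $\E\iint a(|\nabla y|^2+|\nabla p|^2)w$. Note that $a|\nabla w|^2\le\delta_0w^2$. It\^o's formula for $\|y\|_w^2$ and for $\|p\|_w^2$ gives $\mathcal E\le C(\mathcal D+\int\|q\|_{2,w}^2dt)$. In It\^o's formula for $\int ypw\,dx$, the terms $a\nabla y\cdot\nabla p\,w$ cancel, and the terminal term has nonnegative mean. This gives $\int\|q\|_{2,w}^2dt\le C\sqrt{\delta_0}\,\mathcal E+C\sqrt{\mathcal D\mathcal E}$. The lemma follows for small $\delta_0$.
\end{proof}

Fix $\vartheta$ and the objects of Lemma \ref{lem:fin}. Put
\[
\theta=1-L^{-2},\qquad B=B_{1/2},\qquad R'=R\cup L^{-1}\Xi,\qquad\Theta_0=\Pi_{R'}\Pi_B .
\]
The operator $\Theta_0$ first flattens a function on $B$. It then copies the value on $R$ to the much smaller set $L^{-1}\Xi$.

A \emph{stage} is the coefficient on $[0,\theta]$ made of the amplifier on $[0,\frac12]$, a mixer for $\Theta_0$ on $[\frac12,\frac34]$, and a constant $\delta>\eps$ on $[\frac34,\theta]$. We continue it on $[\theta,1]$ by any scalar coefficient which satisfies Assumption \ref{ass:a}, is at most $\delta$ outside $B$, and depends only on the increments of $W$ after $\theta$. By Corollary \ref{cor:inv}, system \eqref{model} with $y(0)=v$ and $p(1)=\Phi'y(1)$ has a unique solution, and
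\[
y(1)=(I+\cG\Phi')^{-1}U(1,0)v .
\]
For a pair $Z=(S,J)\in\R\times H$, put $|Z|=|S|+|A|^{-1}L^{d/2}\|J\|_w$. Let $A_*=A$ if $\Phi'=\Phi$, and $A_*=A'$ otherwise. In both cases $|A_*|\le|A|$.

\begin{lem}\label{lem:stage}
The number $\delta$, the mixers and $\eps$ can be chosen so that the following holds for every continuation and both choices of $\Phi'$. Let $v=S\phi+J$ be nonrandom, and let $V$ be the mean value of $y(1)$ over $R$. Then $y(\theta,\cdot/L)=S'\phi+J'$, where $Z'=(S',J')$ is $\mathscr F_\theta$-measurable and linear in $Z$, and
\[
\E|Z'-(A_*S,0)|^2+\E|V-A_*S|^2\le\big(C\vartheta|A|\,|Z|\big)^2 .
\]
\end{lem}

\begin{proof}
Let $\gamma=G$ or $\gamma=G_1$ according to $\Phi'$, and put $Y=Y^\gamma$. Write
\[
e_*=|A|L^{-d/2}|Z|=|A|L^{-d/2}|S|+\|J\|_w.
\]
We choose $\delta\le\min(\delta_0,L^{-2})$ first, and the mixers and $\eps$ afterwards.

\emph{Step 1.} We show that
\begin{equation}\label{close}
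\|y(\tfrac12)-SY\|_{2,w}+\|y(1)-SY\|_{2,w}\le Ce_* .
\end{equation}
By Lemma \ref{lem:w} and linearity, we may take $S=1$ and $J=0$. Let $(\tilde y,\tilde p,\tilde q)$ solve \eqref{model} with $\tilde y(0)=\phi$ and $\tilde p(1)=\gamma Y=\Phi'Y$.

On $[\frac34,1]$ we have $a\le\delta$ outside $B$, and $Y$ vanishes on $B$. For smooth $\varphi$ vanishing on $B$,
\[
\frac d{dt}\|U(t,\tfrac34)\varphi-\varphi\|^2\le\frac12\int a|\nabla\varphi|^2\le\frac\delta2\|\nabla\varphi\|^2,
\]
and the same holds for the adjoint. By density, $U(1,\frac34)Y$ and $U(1,\frac34)^*Y$ tend to $Y$ as $\delta\to0$, uniformly in $\omega$ and in the continuation. By \eqref{rep} and \eqref{stab}, $\tilde p(\frac34)\to\gamma Y$, and $\tilde q\to0$ on $[\frac12,1]$. Here we used that a nonrandom value of $\tilde p(\frac34)$ would give $\tilde q=0$ on $[\frac12,\frac34]$.

Next, $\Pi_BY=Y$ and $\|\Pi_{R'}Y-Y\|\le|A_*|\,|L^{-1}\Xi|^{1/2}\le Ce_*$. So for small $\delta$ and accurate mixers, $\|\tilde p(\frac12)-\gamma Y\|_2\le Ce_*$. Since $\Pi(\phi-\gamma\M Y)=Y$, Lemma \ref{lem:amp} and \eqref{stab} give $\|\tilde y(\frac12)-Y\|_2\le Ce_*$. The same bounds, used forward in time, give $\|\tilde y(1)-Y\|_2\le Ce_*$.

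Finally, $(I+\cG\Phi')(y(1)-Y)=\tilde y(1)-Y$. Corollary \ref{cor:inv} bounds $y(1)-Y$, and then \eqref{stab} bounds $y(\frac12)-\tilde y(\frac12)$. This proves \eqref{close}.

\emph{Step 2.} Consider the elements of $\LL^2$ that depend only on the increments of $W$ outside $[\frac12,\theta]$. The coefficient has this property. So by \eqref{rep} and \eqref{sum}, these elements form a closed subspace which is invariant under the self-adjoint operators $\cG$ and $\Phi'$. It contains $U(1,0)v$, and hence $p(1)$. By \eqref{rep}, $p$ is then $\mathscr F_{1/2}$-measurable on $[\frac12,\theta]$, so $q=0$ there. Thus
\[
y(\theta,\cdot/L)=\mathcal K\Theta z,\qquad z=y(\tfrac12),\qquad\mathcal K\varphi=\big(e^{\delta(\theta-3/4)\Delta}\varphi\big)(\cdot/L),
\]
where $\Theta$ is the propagator of the mixer for $\Theta_0$.

Because $L>1$, $\mathcal K$ is a Hilbert--Schmidt operator on $L^2(w\,dx)$. For any real $j$, the mixers and their adjoints are uniformly bounded on $L^2(w^jdx)$, by the weighted energy estimate. For $\varphi\in C_c^\infty$, $(\Theta-\Theta_0)^*\varphi$ can be made small in $H$ by Lemma \ref{lem:mix}, and it stays bounded in $L^2(w^{-2}dx)$. So it is small in $L^2(w^{-1}dx)$. Approximating $\mathcal K$ by operators of finite rank, we can arrange that
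\[
\|\mathcal K(\Theta-\Theta_0)\varphi\|_w\le L^{-d/2}\|\varphi\|_w\qquad\text{for all }\varphi .
\]

Let $\bar z$ be the mean value of $z$ over $B$, and let $S'$ be the mean value of $\Pi_Bz$ over $R'$. Then
\[
\Theta_0z=S'1_{L^{-1}\Xi}+\bar z\,1_{B\setminus L^{-1}\Xi}+z^{\rm out},
\]
where $z^{\rm out}$ vanishes on $B$ and $\|z^{\rm out}\|_w\le\|z\|_w$. We bound the three terms after applying $\mathcal K$.

First, $|S'|\le|R|^{-1/2}\|z\|_w$, and $\mathcal K1_{L^{-1}\Xi}\to\phi$ as $\delta\to0$. So we may assume $|S'|\,\|\mathcal K1_{L^{-1}\Xi}-\phi\|_w\le L^{-d/2}\|z\|_w$. The second term contributes at most $C|\bar z|$. For the third, $w(Lx)\le Ce^{-L/2}w(x)$ outside $B$, and $\delta L^2\le1$. Hence $\|\mathcal Kz^{\rm out}\|_w\le CL^{d/2}e^{-L/4}\|z\|_w\le CL^{-d/2}\|z\|_w$. Altogether, $J'=\mathcal K\Theta z-S'\phi$ satisfies
\[
\|J'\|_w\le C|\bar z|+CL^{-d/2}\|z\|_w .
\]

\emph{Step 3.} Since $Y=0$ on $B$ and $\|Y\|\le C$, \eqref{close} gives $\|J'\|_{2,w}\le Ce_*$. So $J'$ contributes at most $C|Z|\le C\vartheta|A||Z|$ in the norm of pairs.

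The mean values of $Y$ over $R$ and $R'$ are $A_*$ and $A_*|R|/|R'|$, and $|R'|-|R|\le C\vartheta^2|R|$. By \eqref{close}, the remaining errors in $V$ and $S'$ have mean square norm at most $C|R|^{-1/2}e_*=C\vartheta|A||Z|$.
\end{proof}

\subsection{Iteration of the Stages}

\begin{proof}[Proof of Theorem \ref{thm:blow}]
Take $\vartheta$ small in terms of $d$ and $G$, and let $\hat a(t,x;W)$ be the stage of Lemma \ref{lem:stage}. Put $r_n=\sqrt T L^{-n}$, $t_n=T-r_n^2$ and $W^n(s)=r_n^{-1}(W(t_n+r_n^2s)-W(t_n))$. Define
\[
a(t,x)=T^{-1}\hat a\big((t-t_n)/r_n^2,\,L^nx;\,W^n\big),\qquad t_n<t\le t_{n+1}.
\]
This coefficient takes the three values $\eps/T$, $\delta/T$ and $1/(\eps T)$. Choose $y_0\in C_c^\infty$ with values in $[0,1]$, so close to $\phi$ that $Z_0=(1,y_0-\phi)$ satisfies $|Z_0|\le2$.

Rescale $[t_n,T]$ to $[0,1]$, dilate space by $L^n$, and multiply $q$ by $r_n$. The optimality system becomes \eqref{model}, with $p(1)=\Phi y(1)$ and the additional free terms
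\[
f=-r_n^2p-r_nq,\qquad g=-r_np,\qquad h=r_n^2(y+\E y).
\]
The rescaled coefficient is a stage followed by an admissible continuation, and it is independent of $\mathscr F_{t_n}$. The initial value is $v_n=y(t_n,L^{-n}\cdot)$. For small $T$, Lemma \ref{lem:w} shows that dropping the free terms changes $y$ by at most $Cr_n\|v_n\|_{2,w}$.

Without the free terms, the solution splits into two parts. One has initial value $\E v_n$ and $\Phi'=\Phi$. The other has initial value $v_n-\E v_n$ and $\Phi'=G_1$; this is correct because that part has mean zero, by independence. We apply Lemma \ref{lem:stage} to both parts, conditionally on $\mathscr F_{t_n}$.

Let $V_n$ be the mean value of $y(T)$ over $L^{-n}R$. We obtain $\mathscr F_{t_n}$-measurable pairs $Z_n=(S_n,J_n)$, with $v_n=S_n\phi+J_n$, such that
\begin{equation}\label{rec}
\|Z_{n+1}-(\hat S_n,0)\|_\Gamma+\|V_n-\hat S_n\|_\Gamma\le C\vartheta|A|\big(\|Z_n\|_\Gamma+\|Z_n\|_\Omega\big)+C'r_n\mathbb P(\Gamma)^{-1/2}\|Z_n\|_\Omega .
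\end{equation}
Here $\hat S_n=A\,\E S_n+A'(S_n-\E S_n)$, $\Gamma\in\mathscr F_{t_n}$ is any event of positive probability, and $\|\cdot\|_\Gamma$ is the mean square norm given $\Gamma$. The constant $C'$ does not depend on $n$ or $T$. We choose $T_0$ so that $C'\sqrt{T_0}\le\vartheta$. Note also that, by H\"older's inequality and Lemma \ref{lem:fin},
\begin{equation}\label{Lm}
\|y(T)\|_{L^m(B_1)}\ge|R|^{1/m}L^{-nd/m}|V_n|,\qquad L^{-nd/m}\big(\tfrac34|A|\big)^n\ge\big(\tfrac32\big)^n .
\end{equation}

\emph{The case $G_2=0$.} Here $A'=A$, so $\hat S_n=AS_n$. Use \eqref{rec} with $\Gamma=\Omega$. By induction, $\|Z_n\|_\Omega\le2\|S_n\|_\Omega$, and both $\|S_{n+1}\|_\Omega$ and $\|V_n\|_\Omega$ are at least $\frac34|A|\,\|S_n\|_\Omega$. Now \eqref{Lm} gives $\E\|y(T)\|_{L^m(B_1)}^2=\infty$.

\emph{The case $G_2>0$.} Put $s_n=\E S_n$. Since $|A'|\le\vartheta|A|$, \eqref{rec} also holds with $\hat S_n=As_n$. Taking $\Gamma=\Omega$, we get by induction
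\[
\|Z_n\|_\Omega\le2|s_n|,\qquad|s_{n+1}|\ge\tfrac34|As_n|,\qquad|\E V_n|\ge\tfrac34|As_n| .
\]
Applying \eqref{Lm} to $\E y(T)$ shows that $\E y(T)\notin L^m(B_1)$.

Now fix $k$ and $\Gamma\in\mathscr F_{t_k}$ of positive probability. By \eqref{rec}, the numbers $d_n=\|Z_n\|_\Gamma/|s_n|$ satisfy $d_{n+1}\le\frac43+C\vartheta(d_n+2)+o(1)$. So $\limsup d_n\le2$, and then
\[
\limsup_{n\to\infty}\|V_n/(As_n)-1\|_\Gamma\le C\vartheta\le\tfrac14 .
\]
By Chebyshev's inequality, the event that $|V_n|\ge\frac12|As_n|$ for infinitely many $n$ has probability at least $\frac34$ given $\Gamma$. The $\sigma$-fields $\mathscr F_{t_k}$ generate $\mathscr F_T$. By L\'evy's zero-one law, this event has probability one. On it, \eqref{Lm} gives $\|y(T)\|_{L^m(B_1)}=\infty$.
\end{proof}

\section{An Application: The Cauchy Problem with Unit Weights}

In Tang and Meng (2016, Section 6.2) the weights are $G_1=G_2=1$. So $m_*$ is determined by $\Lambda_{m_*}=\frac12$, and \eqref{bounds} gives $3<m_*<4$. Theorems \ref{thm:holder}, \ref{thm:term} and \ref{thm:blow} now yield the following.

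\begin{cor}
Let Assumption \ref{ass:b} hold with $G_1=G_2=1$. Then the optimal state is almost surely continuous on $(0,T)\times\R^d$, and
\[
\E\int_{\R^d}|y(T,x)|^3dx<\infty .
\]
For $d\ge2$ and all small $T$, there are coefficients satisfying this assumption and a smooth, compactly supported initial value such that
\[
\int_{B_1}|y(T,x)|^4dx=\infty\quad\text{almost surely.}
\]
\end{cor}

For general weights, \eqref{burk} and \eqref{bounds} give
\[
2+\frac2G\le m_*\le\frac{2}{1-(1+G)^{-1/2}} .
\]
Thus every positive terminal weight allows unbounded optimal states when $d\ge2$. As $G\to\infty$, the exponent $m_*$ decreases to $2$. So no integrability exponent above that of the $L^2$ theory is valid for all terminal weights.

\section{Conclusion}

We have studied the regularity of the optimal state of the mean-field LQ problem \eqref{state}--\eqref{cost} with measurable random coefficients. At times $0<t<T$ it is H\"older continuous in space. At the terminal time its integrability is governed by the explicit equation $(G_1+G_2)\Lambda_{m_*}=1$. This exponent is sharp for $d\ge2$ and small $T$, among all uniformly elliptic coefficients. We have not treated the endpoint $m=m_*$, sharpness in dimension one or for long horizons, or almost sure blow-up when $G_2=0$.

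\end{document}
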